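\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.89in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{aplem}[thm]{Approximation Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Cost of Marchenko--Pastur Pruning in Deep Learning,\\ and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the classification confidence of a deep neural network (DNN) changes when small singular values are pruned from weight matrices $W=R+S$, where $R$ is random and $S$ is deterministic. The Pruning Theorem of Berlyand, Sandier, Shmalo and Zhang bounds this change for one layer and a signal of fixed rank. For square layers its constant exceeds $1$, however strong the signal is. We find the optimal constant. For an $N\times M$ layer whose signal has rank $r$ and is separated from the noise, it equals $(N-r)(M-r)/(N^2\sigma_r^3)$, where $\sigma_r$ is the smallest non-zero singular value of $S$. This holds at every rank, for i.i.d.\ noise of finite variance, and when all layers are pruned at once. We then show that rescaling the retained singular values, by a rule computed from $W$, reduces the constant to zero. The proof that such a rescaling exists uses conformal welding.
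\end{abstract}

\tableofcontents

\section{Introduction}

DNNs used for classification usually have many more weights than the task requires, and pruning is a standard way to reduce their number \cite{VA}. One family of methods replaces a weight matrix by a truncated singular value decomposition (SVD) \cite{XLG}. Random matrix theory (RMT) suggests where to truncate. The spectrum of a trained layer often consists of a Marchenko--Pastur (MP) bulk together with larger singular values \cite{MM,STR}. This leads to the model $W=R+S$ and to a threshold just above the MP edge $\sqrt{\lambda_+}$.

Berlyand, Sandier, Shmalo and Zhang \cite{BSSZ} supported this method with their Pruning Theorem. It concerns one layer in which $S$ has fixed rank and simple, supercritical singular values. Up to lower order terms, it bounds the change in classification confidence by
\begin{equation}\label{old}
\sqrt2\,\min\{f_W,\sqrt{\lambda_+}\}\,g_\phi+a(N)\,h_\phi .
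\end{equation}
Here $g_\phi$ and $h_\phi$ measure the $\ell_2$ and $\ell_\infty$ sensitivity of the rest of the DNN, and $a(N)=2N^{-3/8}$ for Gaussian noise. The first term does not vanish as $N\to\infty$. For square Gaussian layers $f_W>1$, so the theorem protects only objects whose confidence is comparable to $g_\phi$.

The later works \cite{BBOS25,BBOS26} study the removal of $R$ itself and the decay of $R$ under regularized training. The second also gives deterministic certificates in terms of the $\ell_\infty$ size of the removed part of a layer output. To our knowledge, the constant in \eqref{old} has not been improved. On the RMT side, outliers of perturbations of growing rank are studied in \cite{ABK}, and \cite{Shm} finds the outlier singular subspaces for rank $o(N)$. Spectra and overlaps at rank proportional to $N$ are computed in \cite{LMG}.

We strengthen the Pruning Theorem in three ways.
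\begin{enumerate}
\item \emph{The optimal constant.} For a signal of any rank $r$ that is separated from the noise, $\min\{f_W,\sqrt{\lambda_+}\}$ can be replaced by
\begin{equation}\label{cube}
\frac{(N-r)(M-r)}{N^2\,\sigma_r^3},
\end{equation}
and $a(N)$ by any sequence with $\sqrt N a(N)\to\infty$. Both are best possible (Theorems \ref{main} and \ref{sharp}). The value \eqref{cube} is exact, and not just the first term of an expansion in $1/\sigma_r$.
\item \emph{Fewer assumptions.} All layers may be pruned together, the noise needs only a finite variance, and the error probability has an explicit rate. Weak and repeated singular values are allowed. With a randomized threshold, $S$ can be any matrix (Theorem \ref{nogap}).
\item \emph{Lossless pruning.} For separated signals of any rank, a rescaling of the retained singular values makes the constant zero (Theorem \ref{lossless}). It uses no training data and adds no parameters.
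\end{enumerate}

Several ingredients come from earlier work. At fixed rank, the limiting value of \eqref{cube} and the rescaling that cancels it can be read off from the overlap formulas in \cite{BN,GD}; see \cite{Shm} for rank $o(N)$. Those formulas no longer apply when $r$ is proportional to $N$. Our gap condition is a finite-$N$ form of the description of the spectrum in \cite{DS}. The change of variable in our contour integrals is that of \cite{VLM}, whose subspace estimators reweight all sample singular vectors and therefore do not reduce the rank. Resolvent estimates like Lemma \ref{bounded} appear in \cite{HLNV} for bounded $\|S\|$. We prove the version we need with the stability argument of \cite{HT}. The main new steps are the identity \eqref{cube} at every rank and the welding construction.

Section \ref{background} fixes the notation for DNNs and pruning. Section \ref{results} states the results, and the appendices contain the proofs.

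\section{Background on Deep Learning}\label{background}

We consider a DNN $\phi$ of fixed depth $L$. Its parameters $\alpha$ are weight matrices $W_l$ and bias vectors $\beta_l$. An object $s$ is propagated by
\[
x_1=s,\qquad x_{l+1}=\lambda(W_lx_l+\beta_l),\qquad X(s,\alpha)=x_{L+1},
\]
and softmax turns $X(s,\alpha)$ into class probabilities. The activation $\lambda$ acts coordinatewise, is $1$-Lipschitz, and may vary with the layer. Examples are the absolute value, ReLU and the identity.

Let $W=\sum_i\sigma_i'u_i'v_i'^T$ be the SVD of a weight matrix. Pruning at a threshold $\tau>0$ replaces it by
\[
W'=\sum_{\sigma'_i>\tau}\sigma_i'u_i'v_i'^T .
\]
For an $N\times M$ layer with noise variance $1/N$ and $M/N\to c$, MP-based pruning takes $\tau$ slightly above $\sqrt{\lambda_+}=1+\sqrt c$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_\infty$ for the largest absolute row sum of a matrix $A$.

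\section{Mathematical underpinning of MP-based pruning}\label{results}

\subsection{The classification confidence}

Let $i(s)$ be the correct class of $s$. Following \cite{BSSZ}, the classification confidence and the accuracy on a finite test set $T'$ are
\[
\delta X(s,\alpha)=X_{i(s)}(s,\alpha)-\max_{j\ne i(s)}X_j(s,\alpha),\qquad
\acc_\alpha=\frac{\#\{s\in T':\delta X(s,\alpha)>0\}}{\#T'} .
\]
If $\alpha'$ denotes the parameters after pruning, we want to bound
\[
\Delta(\delta X)=|\delta X(s,\alpha)-\delta X(s,\alpha')| .
\]

\subsection{Assumptions on the noise $R$ and the signal $S$}

\textbf{Assumption 1.} $R$ is an $N\times M$ matrix with $M\le c_0N$, where $c_0\ge1$ is fixed. The entries of $\sqrt N R$ are independent copies of a fixed real random variable $\xi$ with mean $0$ and variance $1$.

\medskip\noindent
\textbf{Assumption 2.} $S=\sum_{i=1}^r\sigma_iu_iv_i^T$ is the SVD of a deterministic $N\times M$ matrix, with $\sigma_1\ge\dots\ge\sigma_r>0$. Its rank, singular values and singular vectors may depend on $N$ in any way.

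\medskip
We associate with $S$ the rational functions
\[
p(w)=\tfrac1N\tr(w-SS^T)^{-1},\quad q(w)=\tfrac1N\tr(w-S^TS)^{-1},\quad
\Phi(w)=w\,(1+p(w))(1+q(w)).
\]

\noindent
\textbf{Assumption 3} (the threshold lies in a gap). For fixed $0<\epsilon<\tau$, there is a compact interval $J\subset(0,\infty)$ that contains no $\sigma_i^2$, on which $1+p$, $1+q$ and $\Phi'$ are positive, and for which $\Phi(J)=[(\tau-\epsilon)^2,(\tau+\epsilon)^2]$. We call $S$ \emph{separated} if, in addition, $\sigma_r^2$ lies to the right of $J$.

\medskip
Assumption 3 is a deterministic condition on the singular values of $S$. It is verified in Subsection \ref{examples} for the signals of \cite{BSSZ} and for strong signals of any rank, and it is dropped in Theorem \ref{nogap}.

Constants $C$ depend only on $c_0$, $\tau$, $\epsilon$ and $L$. For $a=a(N)>0$, our error rate is
\[
\varrho_N=\inf_{K\ge1}\Big\{\sqrt{\E[\xi^2;|\xi|>K]}+K^6\Big(N^{-1/4}+\frac1{Na^2}\Big)\Big\}.
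\]
We always assume $\sqrt N a\to\infty$, so that $\varrho_N\to0$. For Gaussian noise and $a=N^{-3/8}$ we have $\varrho_N=O(N^{-1/4}\log^3N)$.

\subsection{Key technical Lemma: what pruning removes from a layer}

Let $\Phi_-$ be the sum of the principal parts of $\Phi$ at its poles to the left of $J$, and let $\Phi_+=\Phi-\Phi_-$. Define
\begin{equation}\label{defB}
B=\sum_{i=1}^r\kappa_iu_iv_i^T,\qquad
\kappa_i=\begin{cases}-\sigma_i\Phi_-'(\sigma_i^2),&\sigma_i^2>\max J,\\ \phantom{-}\sigma_i\Phi_+'(\sigma_i^2),&\sigma_i^2<\min J.\end{cases}
\end{equation}
For a vector $y$, let $d_a(y)$ be the Euclidean distance from $y$ to the cube $\{\|\cdot\|_\infty\le a\}$.

\begin{lem}\label{key}
Let $W=R+S$ satisfy Assumptions 1--3. There is a deterministic matrix $\Gamma$, defined in \eqref{BGamma}, such that for all deterministic unit vectors $x\in\R^M$ and $y\in\R^N$,
\begin{equation}\label{keyeq}
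\E\, d_a\big((W-W'-B)x\big)+\E\,\big|y^T(W-W'-B)x\big|+\E\,\Big|\|(W-W')x\|-\|\Gamma x\|\Big|\le C\varrho_N .
\end{equation}
If $S$ is separated and $k=(N-r)(M-r)/N^2$, then
\begin{equation}\label{sep}
B=k\sum_{i=1}^r\sigma_i^{-3}u_iv_i^T,\qquad
\|\Gamma x\|^2\le k\sum_{i=1}^r(\sigma_i^{-2}+\sigma_i^{-4})\langle v_i,x\rangle^2+\Big(1-\frac rN\Big)\|x_\perp\|^2,
\end{equation}
where $x_\perp$ is the projection of $x$ onto $\ker S$.
\end{lem}

The proof is in Subsection \ref{proofkey}.

\begin{remark}
The removed vector $(W-W')x$ may have norm of order one. The lemma says that, up to a small error, it is $Bx$ plus a vector whose coordinates are all at most $a$. Only $Bx$ needs to be propagated through the DNN in the Euclidean norm.
\end{remark}

\subsection{Sharp Pruning Theorem: pruning any number of layers}\label{mainsec}

Let $\mathcal P\subset\{1,\dots,L\}$ be the set of pruned layers. For $b\in\mathcal P$, let $W_b=R_b+S_b$, where the $R_b$ are independent. Each such layer has its own dimensions and its own $\tau$ and $\epsilon$, and $N$ now denotes the smallest number of rows among them. For $l\notin\mathcal P$, the matrix $W_l=S_l$ is deterministic. The biases and the objects are also deterministic. Let $x_b$ and $x_b'$ be the inputs of layer $b$ before and after the DNN is pruned, and put
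\[
m_b=\max\{\|x_b\|,\|x_b'\|\},\qquad
g_\phi(s,b)=m_b\prod_{l>b}\|S_l\|,\qquad h_\phi(s,b)=m_b\prod_{l>b}\|S_l\|_\infty .
\]

\begin{thm}[The sharp Pruning Theorem for a single object]\label{main}
Suppose that each layer $b\in\mathcal P$ satisfies Assumptions 1--3, and let $B_b$, $\Gamma_b$ be its matrices from Lemma \ref{key}. For every object $s$ and every $\theta>0$, with probability at least $1-C\varrho_N/\theta$,
\begin{align}
\Delta(\delta X)&\le\sum_{b\in\mathcal P}\Big[\sqrt2\,\big(\|B_b\|+\theta\big)\,g_\phi(s,b)+a(N)\,h_\phi(s,b)\Big],\label{main1}\\
\Delta(\delta X)&\le\sqrt2\sum_{b\in\mathcal P}\big(\|\Gamma_bx_b\|+\theta\|x_b\|\big)\prod_{l>b}\|W_l\|.\label{main2}
\end{align}
If $S_b$ is separated, then $\|B_b\|$ equals \eqref{cube}, evaluated for that layer.
\end{thm}

The proof is in Subsection \ref{proofmain}. On this event, an object whose confidence exceeds either bound stays correctly classified.

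\begin{remark}
When one layer is pruned, $x_b=x'_b$ and $g_\phi$ is the quantity in \eqref{old}. Our $h_\phi$ has $\|x_b\|$ in place of the larger $\|x_b\|_1$. It is written with column sums in \cite{BSSZ}, but the proof there bounds $\|Av\|_\infty$ in terms of $\|v\|_\infty$, which requires row sums. We read \eqref{old} with row sums, the convention also used in \cite{BBOS26}. The last term of \eqref{main1} can be made negligible when $h_\phi=o(\sqrt N)$. For other DNNs one can use \eqref{main2}, which has no such term.
\end{remark}

\begin{thm}[Optimality]\label{sharp}
For any non-empty lists of singular values that satisfy Assumption 3, there are two-layer DNNs with absolute value activation and $\mathcal P=\{1\}$, and objects $s$, such that $S_1$ has these singular values, $g_\phi=1$, $h_\phi=1/\sqrt2$, and
\[
\delta X(s,\alpha)-\delta X(s,\alpha')-\sqrt2\,\|B_1\|\to0\quad\text{in probability.}
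\]
Moreover, if one takes $a(N)=1/(2\sqrt N)$ and $\theta=1/10$, there are DNNs for which \eqref{main1} fails with probability tending to $1$.
\end{thm}

The proof is in Subsection \ref{proofsharp}. The inverse cube decay persists when there is no gap.

\begin{thm}[The Pruning Theorem for an arbitrary signal]\label{nogap}
Suppose that the pruned layers satisfy only Assumptions 1--2. Draw their thresholds uniformly from a fixed interval $[\tau_1,\tau_2]$, $0<\tau_1<\tau_2$, independently of each other and of the noise. Define $B_b$ and $\Gamma_b$ by \eqref{BGamma}. Then for every $\theta>0$, the bounds \eqref{main1} and \eqref{main2} hold with probability tending to $1$, uniformly in the matrices $S_l$, the biases and $s$. Almost surely, each $B_b$ has the form $\sum_i\kappa_iu_iv_i^T$ with
\[
|\kappa_i|\le\min\{\tau_2,\,C\sigma_i^{-3}\},\qquad C=C(c_0,\tau_1,\tau_2).
\]
\end{thm}

The proof is in Subsection \ref{proofnogap}.

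\subsection{Simple examples: signals of small and of large rank}\label{examples}

\begin{ex}
Let $r=o(N)$, $M/N\to c>0$ and $\sigma_r\ge\sigma_0>c^{1/4}$. This includes the supercritical signals of \cite{BSSZ}. On compact subsets of $(0,\sigma_0^2)$, the functions $p$, $q$ and $\Phi$ converge in $C^1$ to $1/w$, $c/w$ and $\Phi_0(w)=(w+1)(w+c)/w$. We have $\Phi_0(\sqrt c)=\lambda_+$ and $\Phi_0'>0$ on $(\sqrt c,\infty)$. Hence $S$ is separated for large $N$ whenever $\lambda_+<(\tau-\epsilon)^2<(\tau+\epsilon)^2<\Phi_0(\sigma_0^2)$.

For $c=1$ and fixed singular values, the constant of \cite{BSSZ} and ours are
\[
f_W=\max_i\sqrt{1+\sigma_i^{-2}-\sigma_i^{-4}}>1,\qquad \lim\|B\|=\sigma_r^{-3}<1 .
\]
For the singular values $30,40,50,60,70$ used there, these limiting constants are about $1$ and $3.7\cdot10^{-5}$. Also $\|\Gamma\|^2\le\max\{1,\sigma_r^{-2}+\sigma_r^{-4}\}+o(1)$. So even \eqref{main2} has a smaller constant than \eqref{old} once $\sigma_r>2^{1/4}$.
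\end{ex}

\begin{ex}
Let $M=N$, let $r$ be arbitrary, and set $\sigma_i=0$ for $i>r$. Then $p=q$, and $\Phi(\omega^2)$ is the square of
\[
\omega\,(1+p(\omega^2))=\omega+\frac1{2N}\sum_{i=1}^N\Big(\frac1{\omega-\sigma_i}+\frac1{\omega+\sigma_i}\Big).
\]
For $1<\omega<\sigma_r-1$, each fraction in the sum has modulus less than $1$. So this function is within $1$ of $\omega$ and has positive derivative. Thus $S$ is separated whenever $2<\tau-\epsilon$ and $\tau+\epsilon<\sigma_r-2$. For $r=N/4$ and $\sigma_r=5$, the optimal constant is $0.0045$, whatever the larger singular values are.
\end{ex}

\subsection{Lossless Pruning Theorem: rescaling the retained singular values}

By Theorem \ref{sharp}, truncation alone has a real cost. To remove it, we keep the same singular vectors and change the retained singular values. Let $\gamma$ be the positively oriented circle $|\zeta|=\tau^2$, let $\Omega=(\tau+c_0/\epsilon)^2$, and consider the compact convex set
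\[
\mathcal K=\Big\{\psi(\zeta)=1+\sum_{j\ge2}\psi_j\zeta^{-j}\ :\ \psi_j\in\R,\ |\psi_j|\le\sqrt j\,(\tau-\epsilon)^{2j}\Big\}.
\]
\emph{Rescaled pruning} consists of three steps.
\begin{enumerate}
\item For $\zeta\in\gamma\setminus\{\tau^2\}$, let $\hat w(\zeta)$ be the point of the disc $\{|w|\le\Omega\}$ nearest to
\[
\zeta\Big(1-\tfrac1N\tr(\zeta-WW^T)^{-1}\Big)\Big(1-\tfrac1N\tr(\zeta-W^TW)^{-1}\Big).
\]
\item Let $\hat\psi\in\mathcal K$ be a measurably chosen minimizer of the convex function
\[
\psi\mapsto\max_{|t|=2\Omega}\Big|\frac1{2\pi i}\oint_\gamma\frac{\psi(\zeta)\,d\zeta}{\hat w(\zeta)-t}\Big| .
\]
\item Replace $W$ by $W^\sharp=\sum_{\sigma_i'>\tau}\hat\psi(\sigma_i'^2)\,\sigma_i'\,u_i'v_i'^T$.
\end{enumerate}
The procedure uses only $W$ and the constants $\tau,\epsilon,c_0$. The rank of $W^\sharp$ is at most that of $W'$.

\begin{thm}[The lossless Pruning Theorem]\label{lossless}
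In the setting of Theorem \ref{main}, suppose that $S_b$ is separated for every $b\in\mathcal P$. Let $\alpha'$ and $x_b'$ now refer to the DNN with the matrices $W_b^\sharp$. Then for every $\theta>0$,
\begin{equation}\label{main3}
\Delta(\delta X)\le\sum_{b\in\mathcal P}\big[\theta\,g_\phi(s,b)+a(N)\,h_\phi(s,b)\big]
\end{equation}
with probability tending to $1$, uniformly in the matrices $S_l$, the biases and $s$. In particular, if $g_\phi=O(1)$ and $h_\phi=o(\sqrt N)$, then $\Delta(\delta X)\to0$ in probability.
\end{thm}

The proof is in Subsection \ref{prooflossless}.

\subsection{Pruning Theorem for accuracy}

\begin{thm}\label{accuracy}
In the setting of Theorem \ref{main}, \ref{nogap} or \ref{lossless}, let $E(s)$ be the bound on $\Delta(\delta X)$ given there, and let $\pi_N\to0$ be a uniform bound on the probability that it fails. For a test set $T'$ of any size, with probability at least $1-\sqrt{\pi_N}$,
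\[
|\acc_{\alpha'}-\acc_\alpha|\le\frac{\#\{s\in T':|\delta X(s,\alpha)|\le E(s)\}}{\#T'}+\sqrt{\pi_N}.
\]
With probability at least $1-\pi_N\,\#T'$, the inequality holds without its last term.
\end{thm}

The proof is in Subsection \ref{proofacc}. The probability bound in the accuracy theorem of \cite{BSSZ} deteriorates exponentially with the number of objects, whereas the first bound here does not depend on it.

\begin{remark}
As in \cite{BSSZ}, the signal and the objects are independent of the noise. We do not prove that training produces such weights, and we do not address the gains in accuracy observed there when training continues after pruning.
\end{remark}

\appendix

\section{Some known results}

For a square matrix $Z$ we write $\im Z=(Z-Z^*)/2i$.

\begin{thm}[Matrix Dyson equation \cite{HRS,AEK}]\label{dyson}
Let $A$ be a Hermitian matrix. Let $\D$ be a self-adjoint linear map on matrices that preserves positive semidefiniteness. For every $Z$ with $\im Z>0$, the equation
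\[
\Pi=(Z-A-\D[\Pi])^{-1}
\]
has exactly one solution $\Pi(Z)$ with $\im\Pi<0$. It is holomorphic in $Z$, and $\|\Pi(Z)\|\le\|(\im Z)^{-1}\|$. For scalar $z$, we have $\Pi(z)=\int(z-t)^{-1}\mu(dt)$, where $\mu$ is a compactly supported measure on $\R$ with positive semidefinite values and $\mu(\R)=I$.
\end{thm}

The integral also defines $\Pi(z)$ for $\im z<0$. We write $\mu(f)=\int f\,d\mu$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\mu(f)x\|^2\le\langle x,\mu(|f|^2)x\rangle .
\end{equation}

\begin{thm}[Concentration, {\cite[Theorem 6.7]{BLM}}]\label{conc}
Let $F$ be a real function of independent random variables. Let $\delta_e$ be the largest absolute change in $F$ that can be caused by changing the $e$-th variable while the others keep their values. If $\sum_e\delta_e^2\le v$ always, then $\PP(|F-\E F|>t)\le2e^{-t^2/(2v)}$. In particular, $\|F-\E F\|_{L^6}\le C\sqrt v$.
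\end{thm}

\begin{thm}[Helffer--Sj\"ostrand formula, {\cite[Chapter 2]{Dav}}]\label{HS}
For $f\in C_c^\infty(\R)$ there is a compactly supported function $\tilde f$ on $\{|\im z|\le1\}$ with $|\tilde f(z)|\le C_f|\im z|^7$ and $f(t)=\int_\C\tilde f(z)(z-t)^{-1}d^2z$ for all real $t$. The constant $C_f$ and the support of $\tilde f$ are controlled by the support and the $C^8$ norm of $f$.
\end{thm}

We also use Hadamard's three circles theorem and two classical facts from \cite{Ahl}. By the \emph{uniformization theorem}, a Riemann surface homeomorphic to the sphere is biholomorphic to $\C\cup\{\infty\}$. By the \emph{area theorem}, if $\zeta+\sum_{j\ge1}b_j\zeta^{-j}$ is holomorphic and injective on $|\zeta|>\rho$, then $|b_j|\le\rho^{j+1}/\sqrt j$.

\section{An Approximation Lemma: functions of $W$ for an arbitrary signal}

This appendix uses only Assumptions 1--2. Put $n=N+M$ and
\[
A=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad H=A+Y,\qquad G=G(z)=(z-H)^{-1}.
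\]
We denote the four blocks of an $n\times n$ matrix $Q$ by $Q^{11},Q^{12},Q^{21},Q^{22}$. Let $\Pi$ and $\mu$ be given by Theorem \ref{dyson} with
\[
\D[Q]=\diag\big(\tfrac1N\tr Q^{22}\cdot I_N,\ \tfrac1N\tr Q^{11}\cdot I_M\big).
\]
Throughout, $x,y$ are deterministic unit vectors in dimension $n$, $z\notin\R$, and $\eta=\min\{1,|\im z|\}$.

\subsection{Bounded noise}

\begin{lem}\label{bounded}
If $|\xi|\le K$, then $\|\langle y,(G-\Pi(z))x\rangle\|_{L^6}\le CK^2\eta^{-7}N^{-1/2}$.
\end{lem}

\begin{proof}
We may assume $\im z>0$. Index the noise variables $\xi_e$ by pairs $e=(i,j)$ with $i\le N<j$. Let $\Delta=\Delta_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Changing $\xi_e$ within $[-K,K]$ adds $t\Delta$ to $H$, with $|t|\le2K/\sqrt N$. The new resolvent is
\begin{equation}\label{res}
\tilde G=G+t\tilde G\Delta G=G+tG\Delta G+t^2G\Delta\tilde G\Delta G .
\end{equation}
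Note that $\sum_e\|\Delta_ev\|^2\le n\|v\|^2$ for every vector $v$.

\emph{Step 1: fluctuations.} Let $u=G^*y$ and $v=Gx$, so that $\|u\|,\|v\|\le1/\eta$. By \eqref{res}, the change in $\langle y,Gx\rangle$ is at most
\[
|t|\,(|u_i||v_j|+|u_j||v_i|)+t^2\eta^{-1}\|u\|\,\|\Delta_ev\| .
\]
The sum of the squares of these bounds over $e$ is at most $CK^4\eta^{-6}/N$. Theorem \ref{conc}, applied to the real and imaginary parts, gives
\begin{equation}\label{fluct}
\|\langle y,(G-\E G)x\rangle\|_{L^6}\le CK^2\eta^{-3}N^{-1/2}.
\end{equation}
Averaging over diagonal entries gives the same bound for $\E\|\D[G]-\D[\E G]\|$.

\emph{Step 2: an equation for the mean.} Taylor expansion at $0$ shows that
\[
|\E\,\xi\varphi(\xi)-\E\varphi'(\xi)|\le2K\sup_{[-K,K]}|\varphi''|
\]
for every $C^2$ function $\varphi$. Apply this to $\varphi(\xi_e)=\langle y,\Delta_eGx\rangle$, with the other variables fixed. We have $\varphi'=N^{-1/2}\langle y,\Delta G\Delta Gx\rangle$. By \eqref{res}, $\|\Delta\tilde Gx\|\le3K\eta^{-1}\|\Delta v\|$, and therefore
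\[
\sup|\varphi''|\le 6KN^{-1}\eta^{-3}\|\Delta_ey\|\,\|\Delta_ev\| .
\]
Since $Y=N^{-1/2}\sum_e\xi_e\Delta_e$ and $\sum_e\|\Delta_ey\|\|\Delta_ev\|\le n/\eta$, we obtain
\[
\Big\|\E[YG]-\frac1N\,\E\sum_e\Delta_eG\Delta_eG\Big\|\le CK^2\eta^{-4}N^{-1/2}.
\]
The matrix $\sum_e\Delta_eG\Delta_e$ equals $N\D[G]$ plus the off-diagonal blocks of $G^T$, and the latter have norm at most $1/\eta$. Together with Step 1 and the identity $(z-A-Y)G=I$, this gives
\[
(z-A-\D[\E G])\,\E G=I+\mathcal E,\qquad\|\mathcal E\|\le CK^2\eta^{-4}N^{-1/2}.
\]

\emph{Step 3: stability.} Let $Q=(z-A-\D[\E G])^{-1}$. Then $\im Q<0$, $\|Q\|\le1/\eta$ and $\E G=Q+Q\mathcal E$. So $Q$ solves the Dyson equation at $Z=z-\D[Q\mathcal E]$. If $\|Z-z\|\le\eta/4$, then $Q=\Pi(Z)$ by uniqueness. On the ball of radius $\eta/2$ about $z$, the function $\Pi$ is holomorphic and bounded by $2/\eta$. The Schwarz lemma then gives
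\[
\|Q-\Pi(z)\|\le8\eta^{-2}\|Z-z\|.
\]
If $\|Z-z\|>\eta/4$, this holds because the left side is at most $2/\eta$. Hence $\|\E G-\Pi(z)\|\le CK^2\eta^{-7}N^{-1/2}$, and \eqref{fluct} completes the proof.
\end{proof}

\subsection{From finite variance to bounded noise}

Under Assumption 1, truncating the noise need not be a small perturbation in operator norm. The next lemma shows that it is small on each fixed vector.

\begin{lem}\label{trunc}
Let $K\ge1$ and $V=\E[\xi^2;|\xi|>K]$. One can couple $R$ with a matrix $\hat R$ such that $\sqrt N\hat R$ has i.i.d.\ entries of mean $0$, variance $1$ and modulus at most $2K$, and the corresponding $\hat Y$ and $\hat G$ satisfy
\[
\E\|(Y-\hat Y)x\|+\eta^2\,\E\|(G-\hat G)x\|\le C(\sqrt V+N^{-1/4}).
\]
\end{lem}

\begin{proof}
Let $m=\E[\xi;|\xi|>K]$. Suppose $m\ge0$; the other case is symmetric. Since $\E\xi=0$, we have $\E[|\xi|;-K\le\xi<0]\ge m$. Using an independent coin, choose an event $\mathcal A_1\subset\{-K\le\xi<0\}$ with $\E[\xi;\mathcal A_1]=-m$. Then $\E[\xi^2;\mathcal A_1]\le Km\le V$. Let $\mathcal A_2$ be a further independent event of probability $N^{-1/2}$. The event $\mathcal A=\{|\xi|>K\}\cup\mathcal A_1\cup\mathcal A_2$ satisfies
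\[
\E[\xi;\mathcal A]=0,\qquad P:=\PP(\mathcal A)\ge N^{-1/2},\qquad v:=\E[\xi^2;\mathcal A]\le2V+N^{-1/2}.
\]
Put $\xi^0=\xi1_{\mathcal A^c}$, and let $\hat\xi$ be $\xi^0$ plus $\sqrt v$ times an independent uniform sign. Then $\hat\xi$ has mean $0$, variance $1$ and modulus at most $K+1$. Do this independently for each entry, and define $Y^0,G^0$ from $\xi^0$. Since $\xi-\hat\xi$ is centered with variance $2v$, the bound on $(Y-\hat Y)x$ follows.

Now condition on all the variables $\xi_e^0$ and on the set of marked entries, meaning those for which $\mathcal A$ occurs. The vector $G^0x$ is then fixed. The entries of $Y-Y^0$ are independent up to symmetry and centered. Their variance is $v/(PN)$ if they are marked and $0$ otherwise. Let $D$ be the largest number of marked entries in a row or column. Since $G-G^0=G(Y-Y^0)G^0$,
\[
\E\|(G-G^0)x\|^2\le\eta^{-4}\,\frac{v\,\E D}{PN}.
\]
The binomial moment generating function gives $\E D\le\log\E \exp(D)\le\log n+2Pn\le CPN$. So the right side is at most $Cv\eta^{-4}$. The same argument bounds $(\hat G-G^0)x$, with all conditional variances in the off-diagonal blocks equal to $v/N$.
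\end{proof}

\subsection{Smooth functions and the hard threshold}

For real $x,y$ and a bounded real Borel function $f$, set
\[
\err(f)=d_a\big((f(H)-\mu(f))x\big)+\big|\langle y,(f(H)-\mu(f))x\rangle\big|+\Big|\|f(H)x\|-\langle x,\mu(f^2)x\rangle^{1/2}\Big| .
\]
The function $d_a$ is $1$-Lipschitz, so \eqref{CS} gives
\begin{equation}\label{pert}
\err(f+\varphi)\le\err(f)+3\|\varphi(H)x\|+3\langle x,\mu(\varphi^2)x\rangle^{1/2}.
\end{equation}
Let $f_1(t)=t1_{|t|\le\tau}$ and $\mathcal I=\{t\in\R:||t|-\tau|\le\epsilon\}$. Fix a smooth function $0\le\chi\le1$ that is supported in $\mathcal I$ and equals $1$ where $||t|-\tau|\le\epsilon/2$.

\begin{aplem}\label{approx}
Under Assumptions 1--2:
\begin{enumerate}
\item[(a)] $\E|\langle y,(G-\Pi(z))x\rangle|\le C\eta^{-7}\varrho_N$ and $\E\,d_a(Yx)\le C\varrho_N$;
\item[(b)] $\E\err(f)\le C_f\varrho_N$ for every real $f\in C_c^\infty(\R)$;
\item[(c)] $\E\err(f_1)\le C\varrho_N+6\tau\langle x,\mu(\mathcal I)x\rangle^{1/2}$ for any $0<\epsilon<\tau$.
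\end{enumerate}
\end{aplem}

\begin{proof}
Fix $K\ge1$ and use the coupling of Lemma \ref{trunc}. We take the infimum over $K$ at the end. The first bound in (a) is immediate from Lemmas \ref{bounded} and \ref{trunc}.

Suppose that every coordinate of a random vector $U\in\R^n$ has $L^6$ norm at most $CK^2/\sqrt N$. Since $d_a(U)^2=\sum_i(|U_i|-a)_+^2\le a^{-4}\sum_iU_i^6$, we get
\begin{equation}\label{clip}
\E\,d_a(U)\le CK^6/(Na^2).
\end{equation}
By Hoeffding's inequality this applies to $U=\hat Yx$. With Lemma \ref{trunc}, this proves the rest of (a).

For (b), let $\hat H=A+\hat Y$. Integrating Lemmas \ref{bounded} and \ref{trunc} against the function in Theorem \ref{HS} gives
\[
\E\|(f(H)-f(\hat H))x\|\le C_f(\sqrt V+N^{-1/4}),\qquad
\|\langle y,(f(\hat H)-\mu(f))x\rangle\|_{L^6}\le C_fK^2N^{-1/2}.
\]
The first estimate lets us replace $H$ by $\hat H$ in $\err(f)$. The second bounds the middle term, and by \eqref{clip} also the first term. The last term is at most $|\langle x,(f^2(\hat H)-\mu(f^2))x\rangle|^{1/2}$, whose mean is at most $C_fKN^{-1/4}$.

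For (c), write $f_1=(1-\chi)f_1+\chi f_1$. The first summand lies in $C_c^\infty$, and $|\chi f_1|\le\tau\chi$. Apply \eqref{pert} and (b), together with $\|\chi(H)x\|\le\err(\chi)+\langle x,\mu(\mathcal I)x\rangle^{1/2}$.
\end{proof}

For $x\in\R^M$, the SVD gives $f_1(H)(0,x)=((W-W')x,0)$. We therefore define, for every $S$ and $\tau$,
\begin{equation}\label{BGamma}
B=\mu(f_1)^{12},\qquad\Gamma=\big(\mu(f_1^2)^{22}\big)^{1/2}.
\end{equation}
These matrices are real, since $\Pi^T=\Pi$ by uniqueness. With these definitions, the left side of \eqref{keyeq} is at most $\E\err(f_1)$, computed for the vectors $(0,x)$ and $(y,0)$.

\section{Proofs of the Pruning Theorems}

\subsection{Proof of the key technical Lemma \ref{key}}\label{proofkey}

\emph{Step 1: the form of $\Pi$.} This step does not use Assumption 3. Put
\[
\mathsf m_j=\tfrac1N\tr\Pi^{jj}(z),\qquad\omega_1=z-\mathsf m_2,\qquad\omega_2=z-\mathsf m_1,\qquad w=\omega_1\omega_2 .
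\]
For $\im z>0$ we have $\im\omega_j\ge\im z$, so $w\notin[0,\infty)$. The Dyson equation reads $\Pi=(\diag(\omega_1I_N,\omega_2I_M)-A)^{-1}$, that is,
\begin{equation}\label{blocks}
\Pi^{11}=\omega_2(w-SS^T)^{-1},\qquad\Pi^{12}=S(w-S^TS)^{-1},\qquad\Pi^{22}=\omega_1(w-S^TS)^{-1}.
\end{equation}
Taking traces gives
\begin{equation}\label{sub}
z=\omega_1(1+q(w))=\omega_2(1+p(w)),\qquad z^2=\Phi(w).
\end{equation}
With $\Sigma=\diag(I_N,-I_M)$, the matrix $-\Sigma\Pi(z)^*\Sigma$ solves the Dyson equation at $-\bar z$. By uniqueness and $\Pi(\bar z)=\Pi(z)^*$, the functions $\omega_j$ are odd. So $w$ is a holomorphic function $w(\zeta)$ of $\zeta=z^2\in\C\setminus[0,\infty)$. It commutes with complex conjugation, and it is injective because $\Phi(w(\zeta))=\zeta$.

\emph{Step 2: the gap.} For $z$ near $[\tau-\epsilon,\tau+\epsilon]$, use the inverse of $\Phi$ near $J$ to define
\[
\tilde w=\Phi^{-1}(z^2),\qquad\tilde\omega_1=\frac z{1+q(\tilde w)},\qquad\tilde\omega_2=\frac z{1+p(\tilde w)} .
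\]
Then $\tilde\omega_1\tilde\omega_2=\tilde w$ and \eqref{sub} holds. On the interval, the $\tilde\omega_j$ are positive and have positive derivatives, because $\tilde w$ increases while $p$ and $q$ decrease. Hence $\im\tilde\omega_j>0$ just above the interval. There $(\diag(\tilde\omega_1I_N,\tilde\omega_2I_M)-A)^{-1}$ solves the Dyson equation and has negative imaginary part, so it equals $\Pi(z)$.

It follows, using oddness for the negative half, that $\Pi$ continues holomorphically through $\mathcal I$ with real symmetric values. Stieltjes inversion gives $\mu(\mathcal I)=0$. Lemma \ref{approx}(c) now proves \eqref{keyeq} for the matrices \eqref{BGamma}. It remains to compute them.

\emph{Step 3: the contour.} By Step 2 and reflection, $w$ is holomorphic and injective near the closed annulus
\begin{equation}\label{annulus}
(\tau-\epsilon)^2\le|\zeta|\le(\tau+\epsilon)^2 .
\end{equation}
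It maps each circle $|\zeta|=\rho$ of this annulus to a Jordan curve. That curve meets $[0,\infty)$ only at $\Phi^{-1}(\rho)\in J$, where it crosses upwards since $w'(\rho)>0$. In particular, $w(\gamma)$ is positively oriented. It encloses the points of $[0,\infty)$ to the left of $J$ and none of those to the right.

\emph{Step 4: the matrix $B$.} Use Cauchy's formula and \eqref{blocks}, and substitute first $\zeta=z^2$ and then $\zeta=\Phi(w)$. The first substitution covers $\gamma$ twice and has $z\,dz=d\zeta/2$. Thus
\begin{equation}\label{contour}
B=\frac1{2\pi i}\oint_{|z|=\tau}z\,\Pi^{12}(z)\,dz=\sum_{j=1}^r\Big(\frac{\sigma_j}{2\pi i}\oint_{w(\gamma)}\frac{\Phi'(w)\,dw}{w-\sigma_j^2}\Big)u_jv_j^T .
\end{equation}
The function $\Phi_+'$ is holomorphic inside $w(\gamma)$, while $\Phi_-'$ is holomorphic outside and vanishes at infinity. Cauchy's formula gives \eqref{defB}.

Now let $S$ be separated. Put $k_1=(N-r)/N$, $k_2=(M-r)/N$ and $\ell(w)=1+\frac1N\sum_{j\le r}(w-\sigma_j^2)^{-1}$. Then $w(1+p)=k_1+w\ell$ and $w(1+q)=k_2+w\ell$, so
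\begin{equation}\label{Phisep}
\Phi(w)=\frac{(k_1+w\ell)(k_2+w\ell)}w=\frac kw+(k_1+k_2)\ell+w\ell^2 .
\end{equation}
Since $\ell$ has no pole to the left of $J$, we get $\Phi_-(w)=k/w$. Hence $\kappa_j=k\sigma_j^{-3}$.

\emph{Step 5: the matrix $\Gamma$.} By \eqref{sub}, $z\omega_1=w(1+p)$. The same substitutions give
\[
\Gamma^2=\frac1{2\pi i}\oint_{|z|=\tau}z^2\,\Pi^{22}(z)\,dz=\frac1{2\pi i}\oint_{w(\gamma)}(k_1+w\ell)\,\Phi'(w)\,(w-S^TS)^{-1}dw .
\]
The only possible pole inside the contour is $0$, where
\[
(k_1+w\ell)\Phi'=-\frac{kk_1}{w^2}-\frac{k\ell(0)}w+k_1\ell(0)^2+k_1^2\ell'(0)+O(w).
\]
So $\Gamma^2$ has the eigenvalue $k(\ell(0)\sigma_j^{-2}+k_1\sigma_j^{-4})$ on $v_j$, and $k_1\ell(0)^2+k_1^2\ell'(0)$ on $\ker S$.

On $[0,\max J]$ we have $\ell\le1$ and $\ell'\le0$. If $\ell\le0$ at a point of $J$, then $(w\ell)'\le0$ there. Both factors in the numerator of \eqref{Phisep} are positive on $J$, so $\Phi'<0$ at that point, contrary to Assumption 3. Hence $0<\ell(0)\le1$, and \eqref{sep} follows. \qed

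\subsection{Proof of the Pruning Theorem \ref{main}}\label{proofmain}

Let $\mathcal N_b(y)$ be the confidence obtained when $y$ is put in place of $W_bx_b$ and every later layer uses $S_l$. The map $X\mapsto\min_{j\neq i(s)}(X_{i(s)}-X_j)$ is $\sqrt2$-Lipschitz for $\ell_2$ and $2$-Lipschitz for $\ell_\infty$. Splitting a vector $U$ into its nearest point in a cube and a remainder, we get
\begin{equation}\label{lip}
|\mathcal N_b(y+U)-\mathcal N_b(y)|\le\sqrt2\,d_{t}(U)\prod_{l>b}\|S_l\|+2t\prod_{l>b}\|S_l\|_\infty\qquad(t\ge0).
\end{equation}
Start from the DNN with all weights $S_l$. Switch its layers in increasing order, once to those of $\alpha$ and once to those of $\alpha'$. Subtracting the two telescoping sums gives
\[
\delta X(s,\alpha)-\delta X(s,\alpha')=\sum_{b\in\mathcal P}\big[\mathcal N_b(W_bx_b)-\mathcal N_b(S_bx_b)\big]-\sum_{b\in\mathcal P}\big[\mathcal N_b(W_b'x_b')-\mathcal N_b(S_bx_b')\big].
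\]
Put $U_1=R_bx_b$, $U_2=R_bx_b'$ and $U_3=(W_b-W_b'-B_b)x_b'$. Then
\[
W_bx_b-S_bx_b=U_1,\qquad W_b'x_b'-S_bx_b'=U_2-U_3-B_bx_b' .
\]
Condition on the layers before $b$. This fixes $x_b$ and $x_b'$ and does not change the law of $R_b$. Let $t=am_b/6$. By Lemmas \ref{key} and \ref{approx}(a), used with $a/6$ and rescaled, each $d_t(U_j)$ has conditional mean at most $Cm_b\varrho_N$. By Markov's inequality, $\sum_jd_t(U_j)\le\theta m_b$ except with probability $C\varrho_N/\theta$. Also
\[
d_{2t}(U_2-U_3-B_bx_b')\le d_t(U_2)+d_t(U_3)+\|B_b\|m_b .
\]
Apply \eqref{lip} with $t$ in the first sum and with $2t$ in the second. A union bound over $b$ gives \eqref{main1}.

For \eqref{main2}, prune the layers one at a time, starting from the last. When layer $b$ is pruned, its input is still $x_b$, and each later matrix has norm at most $\|W_l\|$. So this step changes the confidence by at most $\sqrt2\,\|(W_b-W_b')x_b\|\prod_{l>b}\|W_l\|$. Apply the last term of \eqref{keyeq} conditionally on $x_b$, and then Markov's inequality. \qed

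\subsection{Proof of Theorem \ref{sharp}}\label{proofsharp}

Take $S_1$ diagonal. Choose $i$ with $|\kappa_i|=\|B_1\|$, and let $s$ be the coordinate vector $e_i$. Let $\beta_1=(\tau+1)e_i$, let $W_2$ have the rows $e_i^T/\sqrt2$ and $-e_i^T/\sqrt2$, and let both entries of $\beta_2$ equal $\sigma_i+2\tau+2$. Then $g_\phi=1$ and $h_\phi=1/\sqrt2$.

With probability tending to $1$ we have $|(R_1)_{ii}|\le1$. Since $\|W_1-W_1'\|\le\tau$, all absolute values that affect the output then act on non-negative numbers, both before and after pruning. So pruning lowers $X_1-X_2$ by $\sqrt2\,(W_1-W_1')_{ii}$. By \eqref{keyeq}, this is $\sqrt2\kappa_i+o(1)$ in probability. Let the correct class be $1$ if $\kappa_i\ge0$ and $2$ otherwise. This proves the first claim.

For the second, take $S_1=0$, $M=N$, Gaussian noise, $\tau-\epsilon>2$, $s=e_1$, correct class $1$ and no biases. Let $W_2$ have the rows $N^{-1/2}(1,\dots,1)$ and $0$. Then $B_1=0$, $g_\phi=1$ and $h_\phi=\sqrt N$. Since $\|R_1\|\to2$, we have $W_1'=0$ with probability tending to $1$. On that event $\Delta(\delta X)=\frac1N\sum_i|\xi_{i1}|$, which tends to $\sqrt{2/\pi}>\frac12+\frac{\sqrt2}{10}$. \qed

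\subsection{Proof of Theorem \ref{nogap}}\label{proofnogap}

Let $0<\epsilon<\tau_1$ be arbitrary. Each real $t$ lies in $\mathcal I$ for a set of thresholds of length at most $2\epsilon$. Averaging Lemma \ref{approx}(c) over $\tau$ therefore gives
\[
\E\err(f_1)\le C_\epsilon\varrho_N+6\tau_2\sqrt{2\epsilon/(\tau_2-\tau_1)}.
\]
Let $N\to\infty$ and then $\epsilon\to0$. The left side of \eqref{keyeq} tends to $0$, uniformly in $S$, $x$ and $y$. The argument of Subsection \ref{proofmain} now applies, conditioning also on the earlier thresholds.

By \eqref{blocks} and Stieltjes inversion, $B$ has the stated form. By \eqref{CS}, $|\kappa_j|\le\tau$. For the cubic decay we first bound $w$. For $\im z>0$ we have $-\im\Pi=\Pi\diag(\im\omega_1I_N,\im\omega_2I_M)\Pi^*$. Taking block traces and using the Cauchy--Schwarz inequality gives
\[
\im\omega_2>-\im\mathsf m_1\ge|\mathsf m_1|^2\im\omega_1,\qquad
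\im\omega_1>-\im\mathsf m_2\ge c_0^{-1}|\mathsf m_2|^2\im\omega_2 .
\]
Thus $|\mathsf m_1\mathsf m_2|^2\le c_0$. Also $z(\mathsf m_1-\mathsf m_2)=\omega_1\mathsf m_1-\omega_2\mathsf m_2=w(p-q)=1-M/N$. Hence $|\mathsf m_j|\le c_0^{1/4}+c_0/|z|$. It follows that $|w|\le C_1=C_1(c_0,\tau_1,\tau_2)$ for all non-real $z$ with $\tau_1\le|z|\le\tau_2$.

The function $1/|z-t|$ is locally integrable in the plane, uniformly in $t$. So for almost every $\tau$, Fubini's theorem justifies the first equality in \eqref{contour}. Since $\oint z\,dz=0$,
\[
\kappa_j=\frac1{2\pi i}\oint_{|z|=\tau}\frac{\sigma_jz\,dz}{w-\sigma_j^2}=\frac1{2\pi i}\oint_{|z|=\tau}\frac{zw\,dz}{\sigma_j(w-\sigma_j^2)} .
\]
If $\sigma_j^2\ge2C_1$, this is at most $2C_1\tau^2\sigma_j^{-3}$ in modulus. Otherwise the bound $|\kappa_j|\le\tau$ suffices. \qed

\subsection{Proof of the lossless Pruning Theorem \ref{lossless}}\label{prooflossless}

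It is enough to show, for one layer and uniformly in separated $S$ and unit $x$, that
\begin{equation}\label{goal}
\E\,d_a\big((W-W^\sharp)x\big)\to0 .
\end{equation}
The proof of \eqref{main1} then applies with $B_b=0$.

For $\psi\in\mathcal K$, let $f_\psi(t)=t$ if $|t|\le\tau$, and $f_\psi(t)=t(1-\psi(t^2))$ otherwise. Then $f_{\hat\psi}(H)^{12}=W-W^\sharp$. The function $z(\psi(z^2)-1)$ is holomorphic for $|z|>\tau-\epsilon$ and vanishes at infinity. Hence $f_\psi(t)=\frac1{2\pi i}\oint_{|z|=\tau}z\psi(z^2)(z-t)^{-1}dz$ for $t\ne\pm\tau$. As in \eqref{contour},
\begin{equation}\label{Fpsi}
\mu(f_\psi)^{12}=\sum_{j=1}^r\sigma_jF_\psi(\sigma_j^2)\,u_jv_j^T,\qquad F_\psi(t)=\frac1{2\pi i}\oint_\gamma\frac{\psi(\zeta)\,d\zeta}{w(\zeta)-t}.
\end{equation}

\emph{Step 1: some $\psi_*\in\mathcal K$ has $F_{\psi_*}=0$ outside $w(\gamma)$.} Let $\rho_\pm=(\tau\pm\epsilon)^2$. By Step 3 of Subsection \ref{proofkey}, $w$ maps the interior of the annulus \eqref{annulus} conformally onto the region between two Jordan curves. The outer curve is the image of $|\zeta|=\rho_+$. Let $D_2$ be its interior, and let $D_1=\{|\zeta|>\rho_-\}\cup\{\infty\}$.

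Glue the discs $D_1$ and $D_2$ by identifying $\zeta$ with $w(\zeta)$ for $\rho_-<|\zeta|<\rho_+$. This is conformal welding, and the result is a Riemann surface homeomorphic to the sphere. Its uniformizing map restricts to injective meromorphic functions $\Psi$ on $D_1$ and $\Theta$ on $D_2$, with
\[
\Psi=\Theta\circ w\quad\text{on the open annulus.}
\]
Compose with a M\"obius map so that $\Psi(\zeta)=\zeta+\sum_{j\ge1}b_j\zeta^{-j}$. Then $\Theta$ omits $\infty$, so it is holomorphic on $D_2$. For $t$ outside $w(\gamma)$,
\[
F_{\Psi'}(t)=\frac1{2\pi i}\oint_{w(\gamma)}\frac{\Theta'(w)\,dw}{w-t}=0 .
\]
Since $w$ commutes with conjugation, the same holds for the function $\overline{\Psi'(\bar\zeta)}$. Let $\psi_*$ be the average of the two. Its coefficients are real, and the area theorem gives $|jb_j|\le\sqrt j\,\rho_-^{j+1}$. So $\psi_*\in\mathcal K$.

\emph{Step 2: uniform bounds on the curve.} Each $\omega_j$ has the form $z-\int(z-t)^{-1}\nu_j(dt)$, where $\nu_j$ is a positive measure of mass at most $c_0$ that vanishes on $\mathcal I$. On $|z|=\tau$ this gives $|\omega_j|\le\tau+c_0/\epsilon$ and $|\omega_j'|\le C$. In particular, $|w|\le\Omega$ on $\gamma$.

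On $[\tau,\tau+\epsilon)$ we have $\omega_j>0$ and $\omega_j'\ge1$, so $\max J-w(\tau^2)\ge\epsilon^2$. The bounds on the circle give $\eta_0=\eta_0(c_0,\tau,\epsilon)>0$ such that $|w(z^2)-w(\tau^2)|\le\epsilon^2/2$ when $|z|=\tau$ and $0\le\im z\le\eta_0$. When $\im z\ge\eta_0$ and $t\ge0$,
\[
|w-t|=|\omega_1|\,|\omega_2-t/\omega_1|\ge\im\omega_1\,\im\omega_2\ge\eta_0^2 .
\]
Thus $w(\gamma)$ is at distance at least $2d$ from the half-line $[\max J,\infty)$, where $2d=\min\{\epsilon^2/2,\eta_0^2\}$.

\emph{Step 3: the computed $\hat\psi$ has small bias.} The expression defining $\hat w(z^2)$ equals $(z-\frac1N\tr G^{11})(z-\frac1N\tr G^{22})$. By Lemma \ref{approx}(a), its difference from $w(z^2)$ tends to $0$ in probability at each non-real point of $|z|=\tau$, uniformly in $S$. Projection onto the disc $\{|w|\le\Omega\}$ does not increase this difference. By bounded convergence, the bounded random variable $\mathcal Z=\oint_\gamma|\hat w-w|\,|d\zeta|$ satisfies $\E\mathcal Z\to0$, uniformly in $S$.

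The functions in $\mathcal K$ are uniformly bounded on $\gamma$. So the function minimized by $\hat\psi$ differs from $\max_{|t|=2\Omega}|F_\psi(t)|$ by at most $C\mathcal Z$ on $\mathcal K$. Comparing $\hat\psi$ with $\psi_*$ gives $|F_{\hat\psi}|\le C\mathcal Z$ on $|t|=2\Omega$. The maximum principle then gives
\[
|tF_{\hat\psi}(t)|\le C\mathcal Z\qquad(|t|\ge2\Omega).
\]
By Step 2, $F_{\hat\psi}$ is holomorphic and bounded by $C$ on every disc of radius $d$ centered on $[\max J,\infty)$. If it is bounded by $\delta$ on the concentric disc of radius $d/4$, the three circles theorem bounds it by $\sqrt{C\delta}$ on the disc of radius $d/2$. Start at the center $2\Omega+d/4$ and move left in steps of $d/4$. A bounded number of steps covers $[\max J,2\Omega]$, if this interval is non-empty. Since all $\sigma_j^2$ exceed $\max J$, \eqref{Fpsi} gives
\begin{equation}\label{smallbias}
\|\mu(f_{\hat\psi})^{12}\|\le\sup_{t\ge\max J}\sqrt t\,|F_{\hat\psi}(t)|\le C\mathcal Z^{c_1},\qquad c_1=c_1(c_0,\tau,\epsilon)\in(0,1].
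\end{equation}

\emph{Step 4: the dependence of $\hat\psi$ on $W$.} The functions $(1-\chi)f_\psi$, $\psi\in\mathcal K$, are equicontinuous and bounded by $C(1+|t|)^{-3}$. So for every $\delta>0$ there is a finite subset of $C_c^\infty(\R)$, independent of $N$ and $S$, that approximates each of them uniformly within $\delta$. Also $|\chi f_\psi|\le C\chi$ and $\mu(\mathcal I)=0$. By \eqref{pert} and Lemma \ref{approx}(b),
\[
\E\sup_{\psi\in\mathcal K}\err(f_\psi)\le6\delta+C_\delta\varrho_N .
\]
Finally, using the vector $(0,x)$ in $\err$,
\[
d_a\big((W-W^\sharp)x\big)\le\sup_{\psi\in\mathcal K}\err(f_\psi)+\|\mu(f_{\hat\psi})^{12}\| .
\]
Take expectations, use \eqref{smallbias}, and let $N\to\infty$ and then $\delta\to0$. This proves \eqref{goal}. \qed

\subsection{Proof of the Pruning Theorem for accuracy}\label{proofacc}

Call $s\in T'$ bad if $\Delta(\delta X)>E(s)$. If $s$ is not bad and $|\delta X(s,\alpha)|>E(s)$, then pruning does not change the sign of its confidence. The expected fraction of bad objects is at most $\pi_N$. By Markov's inequality, this fraction exceeds $\sqrt{\pi_N}$ with probability at most $\sqrt{\pi_N}$. By a union bound, there is a bad object with probability at most $\pi_N\,\#T'$. These are the two claims of Theorem \ref{accuracy}. \qed

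\end{document}
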